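\documentclass[12pt]{article}
\usepackage[hmargin=1.2in,vmargin=1.2in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Optimal permutation codes of large distance under the Kendall $\tau$-metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rank modulation for flash memories calls for large permutation codes under the Kendall $\tau$-metric. Let $A_K(n,d)$ be the largest size of such a code in $S_n$ with minimum distance at least $d$, and let $N=\binom n2$. We prove that $A_K(n,d)$ equals the Plotkin bound for binary codes of length $N$ whenever $2d-N\geq\kappa n$, where $\kappa$ is an absolute constant. This determines $A_K(n,d)$ exactly for a fraction $1/2-O(1/n)$ of all distances, and the proof does not assume the Hadamard conjecture. The order $n$ in the condition is best possible: for fixed $\varepsilon>0$ and large $n$, the Plotkin bound is not attained when $0<2d-N\leq(1/3-\varepsilon)n$. We also determine $A_K(n,d)$ within a factor $6+o(1)$ for every $d>N/2$.
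\end{abstract}

\section{Introduction}
A flash memory keeps data as charge levels of cells. In the rank modulation scheme \cite{Jiang1}, only the order of $n$ levels is read, so the stored word is an element of the symmetric group $S_n$. A small drift of charge exchanges two neighbours in this order. Errors are therefore measured by the Kendall $\tau$-metric \cite{Jiang2,Barg}. The basic problem is to find $A_K(n,d)$, the largest size of a code in $S_n$ with minimum distance at least $d$, for $1\leq d\leq N=\binom n2$.

Bounds on $A_K(n,d)$ can be found in \cite{Jiang2,Barg,Buzaglo,WZYG,Parvaresh,Abiad}, but few exact values are known. A perfect code would give one, because it attains the sphere-packing bound. Buzaglo and Etzion \cite{Buzaglo} excluded perfect single-error-correcting codes for prime $n>4$ and for $4\leq n\leq10$. Wang, Wang, Yin and Fu \cite{WWYF} computed the sizes of balls and excluded perfect $t$-error-correcting codes with $2\leq t\leq5$ for several families of lengths. These negative results lead one to ask which upper bound is attained, and for which parameters. As far as we know, apart from $d\leq2$ and some small lengths (see, e.g., \cite{Vijayakumaran}), exact formulas were available only for codes with at most four words. Namely, $A_K(n,d)=2$ for $d>2N/3$ \cite{Buzaglo}, and $A_K(n,d)=4$ for $3N/5<d\leq2N/3$ and $n\geq6$ \cite{Parvaresh}.

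In this paper we determine $A_K(n,d)$ for asymptotically half of all distances. For $N/2<d\leq N$, put
\begin{equation}\label{eqP}
P(N,d)=\begin{cases}2\big\lfloor \frac{d}{2d-N}\big\rfloor,& d\text{ even},\\[4pt]
2\big\lfloor \frac{d+1}{2d+1-N}\big\rfloor,& d\text{ odd}.\end{cases}
\end{equation}
This is the Plotkin bound for binary codes of length $N$. We prove in Theorem \ref{Thm1} that, for an absolute constant $\kappa$,
\[
A_K(n,d)=P(N,d)\qquad\text{whenever}\qquad 2d-N\geq\kappa n .
\]
The optimal codes in this range have between $2$ and $\Theta(n)$ words. The constant $\kappa$ given by the proof is large, and we do not compute it. Theorem \ref{Thm2} shows that it cannot be smaller than $1/3$, and that
\[
(1-o(1))\min\{P(N,d),n/2\}\leq A_K(n,d)\leq\min\{P(N,d),3n\}
\]
uniformly for $d>N/2$ as $n\to\infty$. In contrast, binary codes of length $N$ and distance just above $N/2$ can have $\Theta(n^2)$ words.

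The model for our result is the theorem of Levenshtein \cite{Lev} that binary codes attain the Plotkin bound if suitable Hadamard matrices exist. It does not transfer directly, since only $n!$ of the $2^N$ binary words come from permutations. We show that a binary code does embed isometrically in $S_n$ if all but a few of its columns are repeated many times, and we construct optimal binary codes of this kind. We borrow the idea of juxtaposing copies of short codes from \cite{Lev}. In place of the Hadamard conjecture we use Paley's matrices and a theorem of de Launey \cite{deLauney}. Paley's matrices were used by de Launey and Gordon \cite{LG1} to reach about half of the binary Plotkin bound. For recent work on the conjecture itself, which we do not need, see \cite{Egan,AsymH}.

Section \ref{sec2} fixes notation and lists the known results that we use. Section \ref{sec3} constructs the binary codes, and Section \ref{sec4} embeds them in $S_n$. Section \ref{sec5} proves a new upper bound and the two theorems. Section \ref{sec6} is a short conclusion.

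\section{Preliminaries}\label{sec2}
Write $[n]=\{1,\dots,n\}$, where $n\geq2$, and write $\pi\in S_n$ as the list $[\pi(1),\dots,\pi(n)]$. The Kendall $\tau$-distance $d_K(\pi,\sigma)$ is the least number of exchanges of adjacent entries that turn $\pi$ into $\sigma$. It equals the number of pairs of symbols that the two lists order differently \cite{Jiang2}. For $a<b$, let $x_\pi(a,b)=1$ if $a$ precedes $b$ in $\pi$, and let $x_\pi(a,b)=-1$ otherwise. Then $x_\pi\in\{\pm1\}^N$ and $\langle x_\pi,x_\sigma\rangle=N-2d_K(\pi,\sigma)$. Hence, with $\lambda=2d-N$,
\begin{equation}\label{eqip}
d_K(\pi,\sigma)\geq d\quad\Longleftrightarrow\quad\langle x_\pi,x_\sigma\rangle\leq-\lambda .
\end{equation}
So a permutation code is a binary code of length $N$ with the same distances (see \cite{Barg,WZYG}), and the Plotkin bound applies.

\begin{proposition}[{\cite{Plotkin}, \cite[Chapter 2]{MS}}]\label{Prp1}
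If $N/2<d\leq N$, then $A_K(n,d)\leq P(N,d)$.
\end{proposition}

A \emph{sign matrix} is a matrix with entries $\pm1$. We denote by $I_k$ and $J_k$ the identity and all-one matrices of order $k$, by $e_i$ a standard basis vector, and by $\otimes$ and $\oplus$ the Kronecker product and the direct sum. Put
\[
L_k=kI_k-J_k,\qquad F=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad E=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
\]
For $U\subseteq[m]$ with indicator vector $\one_U$, define the $m\times m$ matrices $J_U=\one_U\one_U^T$ and $L_U=|U|\operatorname{diag}(\one_U)-J_U$.

\begin{lemma}\label{Lm1}
\begin{enumerate}
\item[(a)] Let $h\geq b$ be a power of two. There are $g_1,\dots,g_h\in\{\pm1\}^b$ such that $g_1$ is the all-one vector and $\sum_l g_lg_l^T=hI_b$.
\item[(b)] Let $q$ be a prime power. There are vectors $u_i\in\{0,\pm1\}^q$ with $\sum_iu_iu_i^T=L_q$. For even $q$, there are $q-1$ of them and they have no zero entry. For odd $q$, there are $q$ of them and $u_i$ vanishes exactly at coordinate $i$.
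\item[(c)] There is a positive integer $c_0$ such that a $K\times W$ sign matrix with orthogonal rows exists whenever $K\geq1$, $4\mid W$ and $W\geq c_0K$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), take the columns of the first $b$ rows of the Sylvester matrix of order $h$. For (b), take the nonconstant columns of the Sylvester matrix if $q$ is even. If $q$ is odd, take the columns of $(\chi(x-y))_{x,y\in\mathbb F_q}$, where $\chi$ is the quadratic character \cite{Paley}. For (c), de Launey \cite{deLauney} (see also \cite[Theorem 1.1]{LG2}) proved that there are at least $(1/3-o(1))W$ orthogonal sign vectors of length $W$ when $4\mid W$ and $W\to\infty$. Choose $c_0\geq4$ so that there are at least $W/4$ of them whenever $W\geq c_0$.
\end{proof}

\section{Binary codes of large distance with many repeated columns}\label{sec3}
We regard a binary code as the set of rows of a sign matrix $B$, and we work with its Gram matrix $BB^T$. Placing two sign matrices side by side adds their Gram matrices. Our codes will have $2m$ rows indexed by $[m]\times[2]$, and Gram matrices of the form $A\otimes F+D\otimes E$ with $D$ diagonal.

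\subsection{Sums of layers}
\begin{definition}
A matrix is \emph{realizable of length $\ell$} if it equals $BB^T$ for a sign matrix $B$ with $\ell\geq0$ columns. A \emph{layer with $K$ parts} on a finite set $X$ is a matrix $\sum_{i=1}^Kv_iv_i^T$, where the supports of $v_1,\dots,v_K\in\{0,\pm1\}^X$ partition $X$. A matrix is \emph{admissible} if it is a sum, possibly empty, of terms $WY$, where $Y$ is a layer with $K$ parts, $4\mid W$ and $W\geq2c_0K$. Here $W$ and $K$ may vary from term to term.
\end{definition}

Sums and principal submatrices of realizable matrices are realizable. All diagonal entries of a layer are $1$, so an admissible matrix has a constant diagonal.

\begin{lemma}\label{Lm2}
If $G$ is admissible with diagonal entries $\ell$, then $4\mid\ell$, and both $G$ and $G\oplus\ell E$ are realizable of length $\ell$.
\end{lemma}
\begin{proof}
It suffices to treat one term $WY$. Let $V$ have the columns $v_1,\dots,v_K$, and let $H$ be a $K\times W$ matrix from Lemma \ref{Lm1}(c). Then $VH$ is a sign matrix with Gram matrix $WY$. The same argument applies to the layer $Y\oplus E$, which has $K+1\leq2K$ parts.
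\end{proof}

The next lemma extends Lemma \ref{Lm1}(b) from prime powers to all integers. The zeros of the vectors $u_i$ are filled by a second layer $Z$, at the price of the term $\nu I_k\otimes Z$.

\begin{lemma}\label{Lm3}
Let $k=q_1\cdots q_s\geq2$, where the $q_j>1$ are powers of distinct primes and $q=q_s$ is the largest. Let $Y$ and $Z$ be layers on the same set, each with at most three parts. Let $w\geq12c_0$ be a multiple of $4$, and let $r$ be a positive integer with $r(s-1)\leq q$. Then
\[
rw\,L_k\otimes Y+\nu\,I_k\otimes Z
\]
is admissible for some integer $\nu$ with $0\leq\nu\leq(6+r/q)wk$.
\end{lemma}
\begin{proof}
Put $a_0=1$, $a_j=q_1\cdots q_j$, $a=a_{s-1}=k/q$, and $b_j=a/a_j$ for $j<s$. Let $\delta_j=1$ if $q_j$ is odd and $\delta_j=0$ otherwise. Define
\[
\Lambda_j=a_{j-1}\,I_{a_{j-1}}\otimes L_{q_j}\otimes J_{k/a_j}
=a_j\,I_{a_j}\otimes J_{k/a_j}-a_{j-1}\,I_{a_{j-1}}\otimes J_{k/a_{j-1}} .
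\]
The sum telescopes to $\Lambda_1+\dots+\Lambda_s=L_k$.

Let $h$ be the power of two with $q\leq h<2q$. By Lemma \ref{Lm1}(a), there is a list of $h$ vectors $f\in\{\pm1\}^q$ with $\sum_fff^T=hI_q$. Since $r(s-1)\leq h$, we can choose disjoint sublists $\mathcal F_1,\dots,\mathcal F_{s-1}$ of $r$ vectors each. We add layers in three steps.

\emph{Step 1.} For $j<s$, for $f\in\mathcal F_j$, and for each vector $u_i$ of Lemma \ref{Lm1}(b) for $q_j$, take
\[
I_{a_{j-1}}\otimes\big(u_iu_i^T\otimes J_{b_j}\otimes J_q\otimes Y+\delta_j\,e_ie_i^T\otimes J_{b_j}\otimes ff^T\otimes Z\big)
\]
with coefficient $wa_{j-1}$. This is a layer with at most $6a_{j-1}$ parts. For each vector $u_i$ for $q_s$, take the layer $I_a\otimes(u_iu_i^T\otimes Y+\delta_se_ie_i^T\otimes Z)$ with coefficient $rwa$. It has at most $6a$ parts. The sum of all these terms is
\begin{equation}\label{eqstep}
rw\,L_k\otimes Y+\delta_srwa\,I_k\otimes Z+\sum_{j<s}\sum_{f\in\mathcal F_j}\delta_jwa_{j-1}\,I_{a_j}\otimes J_{b_j}\otimes ff^T\otimes Z .
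\end{equation}

\emph{Step 2.} Fix $j<s$ and $f\in\mathcal F_j$. Let $h_j$ be the power of two with $b_j\leq h_j<2b_j$, and take $g_1,\dots,g_{h_j}\in\{\pm1\}^{b_j}$ from Lemma \ref{Lm1}(a). The layer $I_{a_j}\otimes g_lg_l^T\otimes ff^T\otimes Z$ has at most $3a_j$ parts. Add it with coefficient $wa_j$ if $l\geq2$, and with coefficient $w(a_j-\delta_ja_{j-1})\geq wa_j/2$ if $l=1$. Since $g_1g_1^T=J_{b_j}$, the term of \eqref{eqstep} indexed by $(j,f)$ becomes
\[
wa_jh_j\,I_a\otimes ff^T\otimes Z,\qquad\text{where } a_jh_j<2a .
\]

\emph{Step 3.} For each of the $h$ vectors $f$, add a multiple of the layer $I_a\otimes ff^T\otimes Z$ to bring its total coefficient to $3wa$. This layer has at most $3a$ parts, and the added coefficient is at least $wa$.

Every coefficient used is a multiple of $4$. Since $w\geq12c_0$, it is also at least $2c_0$ times the number of parts. The total is $rwL_k\otimes Y+\nu I_k\otimes Z$, with $\nu=3wah+\delta_srwa\leq(6+r/q)wk$.
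\end{proof}

\subsection{Construction of the codes}
We first build a short code that will be repeated many times. The bound on $\nu$ leaves room for later corrections.

\begin{lemma}\label{Lm4}
There is an absolute constant $c_1$ such that, for every $m\geq2$, the matrix $WL_m\otimes F+\nu I_m\otimes E$ is admissible for some integers $W,\nu$ with $4\mid W$, $0<W\leq c_1$ and $0\leq\nu\leq Wm/2$.
\end{lemma}
\begin{proof}
Define $q$ and $s$ as in Lemma \ref{Lm3} for $k=m$. If $q\geq24s$, apply that lemma with $Y=F$, $Z=E$, $r=24$ and $w=12c_0$. We get $W=24w$ and $\nu\leq7wm<Wm/2$.

Only finitely many $m$ have $q<24s$. Indeed, $q$ is at least the $s$th prime $p_s$, and $p_s/s\to\infty$. So $q<24s$ bounds $s$, then $q$, and then $m\leq q^s$. For each such $m$, put $\delta=m-2\lfloor m/2\rfloor$. Let $u\in\{0,\pm1\}^m$ have $\lfloor m/2\rfloor$ entries of each sign, with last entry $0$ if $\delta=1$. Sum the layer $uu^T\otimes F+\delta e_me_m^T\otimes E$ over all $m!$ permutations of $[m]$, each time with coefficient $4c_0$. The sum of the permuted matrices $uu^T$ has equal off-diagonal entries and zero row sums, so it is a multiple of $L_m$. Comparing diagonals gives $W=4c_0(m-\delta)(m-2)!$ and $\nu=4c_0\delta(m-1)!\leq W\leq Wm/2$.
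\end{proof}

Copies of this code give only inner products divisible by $W$ between rows of different pairs. The next two lemmas supply the other residues.

\begin{lemma}\label{Lm5}
Let $m\geq2$, and let $[m]=U\cup V$ be a partition with $\big||U|-|V|\big|\leq1$. Let $\theta\geq6c_0$ be even. For some diagonal matrix $D$, the matrix $\theta(L_U+L_V)\otimes F+D\otimes E$ is realizable, with length at most $18\theta m$ and congruent to $\theta$ modulo $4$.
\end{lemma}
\begin{proof}
Let $k=|U|$. Apply Lemma \ref{Lm3} with $r=1$, $w=2\theta$, $Y=I_2\oplus E$ and $Z=E\oplus E$. This is allowed because $s\leq q$. After reordering the indices, we find that
\[
\big(2\theta L_k\otimes I_2+\nu I_k\otimes E\big)\oplus\big((2\theta L_k+\nu I_k)\otimes E\big)
\]
is admissible, with diagonal entries $\ell\leq16\theta k$. For $k=1$ this holds trivially with $\nu=0$.

Index the first summand by $U\times[2]$. Choose $V'\subseteq V$ of size $\min\{k,|V|\}$. Keep $|V'|$ of the $k$ index pairs of the second summand, and identify them with $V'\times[2]$. If $V'\neq V$, one element of $V$ remains, and we put $\ell E$ on its pair. Now use Lemma \ref{Lm2} and $2I_2=F+E$. For some diagonal $D_1$, the matrix
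\[
\theta L_U\otimes F+(D_1-\theta J_U-2\theta J_{V'})\otimes E
\]
is realizable, with length divisible by $4$ and at most $16\theta|U|$. Exchanging $U$ and $V$ gives a subset $U'\subseteq U$ and a realizable matrix
\[
\theta L_V\otimes F+(D_2-\theta J_V-2\theta J_{U'})\otimes E,
\]
with $D_2$ diagonal and with length divisible by $4$ and at most $16\theta|V|$.

To the sum of these two matrices we add two more. The first is $\theta(J_U+J_V)\otimes E$, realized by $\theta/2$ copies of each of the columns $(\one_U\pm\one_V)\otimes(1,-1)^T$. The second is $2\theta(J_{U'}+J_{V'}+J_O)\otimes E$, where $O=[m]\setminus(U'\cup V')$. It is admissible, and $J_O$ is diagonal because $|O|\leq1$. The total has the required form. Its length is congruent to $\theta$ modulo $4$ and is at most $16\theta m+3\theta\leq18\theta m$.
\end{proof}

\begin{lemma}\label{Lm6}
Let $m\geq2$ and $\mu>6c_0$ be integers. Let $\eta=1$ if $\mu m$ is odd and $\eta=0$ otherwise. There is a realizable matrix $A\otimes F+D\otimes E$ such that $D$ is diagonal, $A_{ij}=-\mu$ for $i\neq j$, and $A_{ii}\leq\mu(m-1)+\eta$. Its length is at most $37\mu m$ and is congruent to $-\mu$ modulo $4$.
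\end{lemma}
\begin{proof}
Partition $[m]$ into $S,T,O$ with $|S|=|T|=\lfloor m/2\rfloor$, so that $|O|\leq1$. Put
\[
v=\one_S-\one_T,\quad v'=v+\one_O,\quad A_1=L_{S\cup O}+L_T,\quad A_2=L_S+L_{T\cup O}.
\]
Comparing entries shows that $vv^T+A_1+A_2=L_m$. The matrix $v'v'^T+2A_1$ also has all off-diagonal entries equal to $-1$. Its diagonal entries are $m-1$ if $m$ is even, and are $m$ or $m-2$ if $m$ is odd. Write $\mu=\theta+\beta$ with $\theta$ even and $\beta\in\{0,1\}$. Then
\[
A=\theta L_m+\beta(v'v'^T+2A_1)=\theta vv^T+\beta v'v'^T+(\theta+2\beta)A_1+\theta A_2
\]
has the required entries.

For the first two terms on the right, use $\theta/2$ copies of each of the columns $v\otimes(1,1)^T\pm\one_O\otimes(1,-1)^T$, and $\beta$ copies of $v'\otimes(1,1)^T$. These $\mu$ columns contribute $(\theta vv^T+\beta v'v'^T)\otimes F+\theta J_O\otimes E$. For each of the last two terms, use Lemma \ref{Lm5}. As $(\theta+2\beta)+\theta=2\mu$, the total length is at most $\mu+36\mu m$ and is congruent to $3\mu$ modulo $4$.
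\end{proof}

We say that a sign matrix has \emph{type} $(a,b)$ if its columns can be split into at most $a$ \emph{exceptional} columns and some \emph{groups}, each consisting of at least $b$ equal columns.

\begin{proposition}\label{Prp2}
There is an absolute constant $c_2\geq1$ with the following property. Let $m\geq2$, $\lambda\geq c_2$ and $\ell\geq(2m-1)\lambda$ be integers with $4\mid\ell+\lambda$. Then there is a $2m\times\ell$ sign matrix of type $(c_2m,\lambda/c_2)$, with at least one exceptional column, in which any two rows have inner product at most $-\lambda$.
\end{proposition}
\begin{proof}
All estimates below hold once $\lambda$ exceeds a suitable absolute constant. Take $W$ from Lemma \ref{Lm4}, and write $\lambda=xW+\mu$ with $6c_0<\mu\leq6c_0+W$. Place side by side $x$ copies of a sign matrix realizing Lemma \ref{Lm4} and one sign matrix realizing Lemma \ref{Lm6}. The number of columns so far is at most $\lambda(3m/2-1)+37\mu m$. Modulo $4$ it is $-\mu\equiv-\lambda\equiv\ell$. So the number $\rho$ of missing columns satisfies
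\[
4\mid\rho,\qquad \rho\geq\lambda m/2-37\mu m\geq\lambda m/4 .
\]
Let $h$ be the least power of two with $h\geq\max\{m,4\}$, so that $h\leq2m$. Write $\rho=yh+\rho'$ with $c_0m\leq\rho'<c_0m+h$. Then $4\mid\rho'$. By Lemma \ref{Lm1}, there are an $m\times h$ sign matrix $H$ and an $m\times\rho'$ sign matrix $H'$, each with orthogonal rows. Append $y$ copies of $H\otimes(1,-1)^T$ and one copy of $H'\otimes(1,-1)^T$. They contribute $\rho I_m\otimes E$.

The Gram matrix is now $A\otimes F+D\otimes E$, where $D$ is diagonal and $A_{ij}=-\lambda$ for $i\neq j$. Thus rows of different pairs have inner product $-\lambda$. Moreover, $A_{ii}\leq\lambda(m-1)+\eta$, where $\eta\in\{0,1\}$ has the parity of $\lambda m$. The integer $\ell-(2m-1)\lambda$ is nonnegative and congruent to $-2m\lambda\equiv2\eta$ modulo $4$, so it is at least $2\eta$. Since $A_{ii}+D_{ii}=\ell$, the rows $(i,1)$ and $(i,2)$ have inner product
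\[
A_{ii}-D_{ii}=2A_{ii}-\ell\leq(2m-2)\lambda+2\eta-\ell\leq-\lambda .
\]

Declare exceptional the columns that come from Lemma \ref{Lm6} and from $H'$. Their number is positive and at most $(37(6c_0+c_1)+c_0+2)m$. The other columns form groups of size $x\geq\lambda/(2c_1)$ or $y\geq\lambda/16$. Any sufficiently large $c_2$ therefore works.
\end{proof}

\section{Embedding binary codes in $S_n$ under the Kendall $\tau$-metric}\label{sec4}
Fix $0\leq r\leq n/2$. Split $[n]$ into consecutive blocks $B_1,\dots,B_{n-r}$, of which the first $r$ have two elements and the others have one. We build a permutation by starting with $B_1$ and placing $B_2,B_3,\dots$ in turn at one end of the current list. Each binary choice in this process is called a \emph{switch}.
\begin{itemize}
\item For $j\leq r$, an \emph{inner switch} writes $B_j$ in increasing ($+1$) or decreasing ($-1$) order. It controls the pair $B_j$.
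\item For $j\geq2$, an \emph{outer switch} puts $B_j$ at the right ($+1$) or left ($-1$) end. It controls all pairs with one element in $B_j$ and the other in an earlier block.
\end{itemize}
Each pair $a<b$ is controlled by exactly one switch, and $x_\pi(a,b)$ is the sign of that switch. The \emph{weight} of a switch is the number of pairs it controls. The inner switches have weight $1$. The outer switches have the weights
\begin{equation}\label{eqw}
4,8,\dots,4(r-1)\qquad\text{and}\qquad \max\{1,2r\},\dots,n-2,n-1,
\end{equation}
which add up to $N-r$.

\begin{example}
For $n=4$ and $r=1$, the three switches have weights $1,2,3$. The signs $(-1,+1,-1)$ give $[4,2,1,3]$, which has $1+3=4$ inversions.
\end{example}

We say that an $M\times N$ sign matrix \emph{embeds in $S_n$} if, after a reordering of its columns, its rows are $x_{\pi_1},\dots,x_{\pi_M}$ for some $\pi_1,\dots,\pi_M\in S_n$.

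\begin{lemma}\label{Lm7}
Suppose that the columns of an $M\times N$ sign matrix consist of $r\leq n/2$ exceptional columns and of groups of $w_1,\dots,w_g$ equal columns. If the weights \eqref{eqw} can be partitioned into classes with sums $w_1,\dots,w_g$, then the matrix embeds in $S_n$.
\end{lemma}
\begin{proof}
Assign the exceptional columns bijectively to the inner switches. Assign the column of the $l$th group to every outer switch of the $l$th class. Let $\pi_i$ be obtained by setting each switch to the $i$th entry of its column. In the matrix with rows $x_{\pi_i}$, each switch produces as many copies of its column as its weight.
\end{proof}

Partitions of $\{1,\dots,n-1\}$ with prescribed sums, which is the case $r=0$, were studied in \cite{CFWZ}. We need $r$ of order $n$, and we give a direct argument.

\begin{proposition}\label{Prp3}
Every $M\times N$ sign matrix of type $(n/4,400n)$ embeds in $S_n$.
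\end{proposition}
\begin{proof}
Let there be $r\leq n/4$ exceptional columns and groups of sizes $w_1,\dots,w_g\geq400n$. Since $r<N$, we have $g\geq1$. Hence $n>800$ and $g<n/800$. We construct the partition required by Lemma \ref{Lm7}.

Let $p=\lfloor n/4\rfloor$. As $n-2p\geq n/2\geq2r$, the second list in \eqref{eqw} contains $n-2p,\dots,n-1$. Arrange these numbers in the pairs
\[
Q_i=\{n-2p-1+i,\ n-i\},\qquad 1\leq i\leq p .
\]
Each pair has sum $\gamma=2n-2p-1$. For the moment, replace the pairs by $p$ identical tokens of value $\gamma$. We call the tokens and the remaining weights \emph{items}. Every item is smaller than $2n$.

First we reach the sums approximately. For each $l<g$, reserve $20$ tokens for class $l$ and $20$ tokens for class $l+1$. This takes $40(g-1)<n/20<p/4$ tokens. Let $w_l'$ be $w_l$ minus the value of the tokens reserved for class $l$. Then $w_l'\geq320n$, and the unreserved items add up to $w_1'+\dots+w_g'$. List them in any order. For each $l$, cut the list after its longest initial segment with sum at most $w_1'+\dots+w_l'$, and let $\Delta_l$ be the shortfall. Then $0\leq\Delta_l<2n$ and $\Delta_0=\Delta_g=0$. Give class $l$ the items between cuts $l-1$ and $l$. Together with its reserved tokens, this class has sum $w_l+\Delta_{l-1}-\Delta_l$.

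It remains to move the amount $\Delta_l$ from class $l+1$ to class $l$, for each $l<g$. Since $20\lfloor p/2\rfloor\geq2n$, we can write $\Delta_l$ as a sum of $20$ integers in $[0,p/2]$. For each summand $e>0$, choose two pairs $Q_i,Q_{i+e}$ that have not been used yet. This is possible because there are $p-e\geq p/2$ candidates for $i$, fewer than $p/4$ pairs have been used, and each used pair excludes at most two candidates. Exchanging the smaller members of $Q_i$ and $Q_{i+e}$ gives two pairs with sums $\gamma+e$ and $\gamma-e$. For $e=0$, take any two unused pairs. Let the first pair replace a reserved token of class $l$, and let the second replace a reserved token of class $l+1$.

Finally, replace the unreserved tokens by the unused pairs. Class $l$ now has sum exactly $w_l$.
\end{proof}

\section{The size of an optimal code in $S_n$ under the Kendall $\tau$-metric for $d>N/2$}\label{sec5}
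Throughout this section, $\lambda=2d-N$. We begin with an upper bound that is special to permutations. It rests on the classical fact that Spearman's rank correlation is, up to a factor, a projection of Kendall's \cite{Hajek}. We combine this with the quadratic-polynomial proof of Rankin's bound for spherical codes \cite{Rankin}.

\begin{proposition}\label{Prp4}
If $N/2\leq d\leq N$, then
\begin{equation}\label{equp}
A_K(n,d)\leq\frac{12d}{n+1+3\lambda}<3n .
\end{equation}
\end{proposition}
\begin{proof}
The vectors $\nabla v=(v_a-v_b)_{a<b}$, $v\in\mathbb R^n$, form a subspace of $\mathbb R^N$ of dimension $n-1$. For $\pi\in S_n$, put $s_a=n+1-2\pi^{-1}(a)$ and $y_\pi=\nabla s/n$. Since $\sum_as_a=0$, we have
\[
\langle x_\pi,\nabla v\rangle=\sum_as_av_a=\langle y_\pi,\nabla v\rangle
\]
for all $v$. So $y_\pi$ is the orthogonal projection of $x_\pi$ onto this subspace. Its squared norm is $R=\frac1n\sum_as_a^2=(n^2-1)/3$. Put $z_\pi=x_\pi-y_\pi$.

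Let $\mathcal C$ be a code of size $M$ and minimum distance at least $d$, and consider
\[
\Sigma=\sum_{\pi,\sigma\in\mathcal C}\big(\langle x_\pi,x_\sigma\rangle+\lambda\big)\big(\langle y_\pi,y_\sigma\rangle+R\big).
\]
The second factor is nonnegative. By \eqref{eqip}, the first is nonpositive for $\pi\neq\sigma$. Hence $\Sigma\leq2RM(N+\lambda)=4RMd$. On the other hand, $\langle x_\pi,x_\sigma\rangle=\langle y_\pi,y_\sigma\rangle+\langle z_\pi,z_\sigma\rangle$, so
\[
\Sigma=\sum_{\pi,\sigma}\langle y_\pi,y_\sigma\rangle^2+\Big\|\sum_\pi z_\pi\otimes y_\pi\Big\|^2+R\Big\|\sum_\pi x_\pi\Big\|^2+\lambda\Big\|\sum_\pi y_\pi\Big\|^2+\lambda RM^2 .
\]
The Gram matrix of the $y_\pi$ has trace $MR$ and rank at most $n-1$. By the Cauchy--Schwarz inequality for its eigenvalues, the first sum is at least $M^2R^2/(n-1)$. Therefore $RM^2\big(\frac{n+1}3+\lambda\big)\leq4RMd$, which is the first inequality. The second follows from $12d=3n(n-1)+6\lambda$.
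\end{proof}

We can now prove the main result.

\begin{theorem}\label{Thm1}
There is an absolute constant $\kappa$ such that, for all $n\geq2$ and all $d\leq N=\binom n2$ with $2d-N\geq\kappa n$,
\[
A_K(n,d)=\begin{cases}2\big\lfloor \frac{d}{2d-N}\big\rfloor,& d\text{ even},\\[4pt]
2\big\lfloor \frac{d+1}{2d+1-N}\big\rfloor,& d\text{ odd}.\end{cases}
\]
\end{theorem}
\begin{proof}
Take $\kappa=400c_2$. By Proposition \ref{Prp1}, it suffices to construct a code of size $P(N,d)$. Put $(\ell,d',\lambda')=(N,d,\lambda)$ if $d$ is even, and $(\ell,d',\lambda')=(N+1,d+1,\lambda+1)$ if $d$ is odd. In both cases $\ell+\lambda'=2d'$ is divisible by $4$, and $P(N,d)=2m$ with $m=\lfloor d'/\lambda'\rfloor\geq1$. If $m=1$, take a permutation and its reverse.

Let $m\geq2$. We have $(2m-1)\lambda'\leq2d'-\lambda'=\ell$. So Proposition \ref{Prp2} gives a $2m\times\ell$ sign matrix of type $(c_2m,\lambda'/c_2)$ whose rows have pairwise inner products at most $-\lambda'$. If $d$ is odd, delete one exceptional column. In either case we now have $N$ columns, and the inner products are at most $-\lambda$. Moreover,
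\[
c_2m\leq\frac{c_2(N+1)}{\kappa n}\leq\frac n4,\qquad \frac{\lambda'}{c_2}\geq400n .
\]
By Proposition \ref{Prp3}, the matrix embeds in $S_n$. By \eqref{eqip}, the resulting $2m$ permutations have pairwise distances at least $d$.
\end{proof}

\begin{example}
Let $n$ be sufficiently large and let $d$ be even. Then $A_K(n,d)=6$ for $4N/7<d\leq3N/5$, and $A_K(n,d)=8$ for $5N/9<d\leq4N/7$.
\end{example}

Our second theorem covers the remaining distances above $N/2$. It also shows that the order $n$ in the hypothesis of Theorem \ref{Thm1} cannot be lowered. We use the following case of a theorem of Chen, Fu, Wang and Zhou \cite{CFWZ}: if integers $w_1,\dots,w_g\geq n-1$ have sum $N$, then $\{1,\dots,n-1\}$ can be partitioned into sets with these sums.

\begin{theorem}\label{Thm2}
Let $0<\varepsilon<1/3$, let $n$ be sufficiently large in terms of $\varepsilon$, and let $N/2<d\leq N$. Then
\[
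(1-\varepsilon)\min\{P(N,d),n/2\}\leq A_K(n,d)\leq\min\{P(N,d),3n\}.
\]
If in addition $2d-N\leq(1/3-\varepsilon)n$, then $A_K(n,d)\leq(1-\varepsilon)P(N,d)$.
\end{theorem}
\begin{proof}
The upper bound follows from Propositions \ref{Prp1} and \ref{Prp4}. For the last claim, \eqref{eqP} gives $P(N,d)\geq2d/(\lambda+1)-2$, and $2d/(\lambda+1)\to\infty$ uniformly for $\lambda\leq n/3$. So, by \eqref{equp},
\[
\frac{A_K(n,d)}{P(N,d)}\leq(1+o(1))\frac{6(\lambda+1)}{n+1+3\lambda}\leq\frac{2-6\varepsilon}{2-3\varepsilon}+o(1)\leq1-\varepsilon .
\]

For the lower bound, we may assume $\lambda<\kappa n$ by Theorem \ref{Thm1}. Then $X=\min\{N/\lambda,n/2\}$ is at least $(n-1)/(2\kappa)$. Since $P(N,d)\leq2d/\lambda=N/\lambda+1$, it suffices to find a code with at least $(1-\varepsilon/2)X$ words. A Hadamard matrix of order $2(p+1)$ exists for every odd prime $p$ \cite{Paley}. By the prime number theorem, there is one of order $h$ with $(1-\varepsilon/2)X\leq h\leq(1-\varepsilon/4)X$. Normalize its first column to be all ones and delete it. The rows then have pairwise inner products $-1$.

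Write $N=w(h-1)+b$ with $0\leq b<h-1$. Since $N/X=\max\{\lambda,n-1\}$, we have $w\geq n-1$ and $w\geq\lambda+\varepsilon(n-1)/4-1$. Repeat each of the $h-1$ columns $w$ times, and add one more copy of $b$ distinct columns chosen at random. For two given rows, these extra columns contribute a sum of $b<n$ signs with nonpositive mean. By Hoeffding's inequality for sampling without replacement \cite{Hoeffding}, this sum exceeds $2\sqrt{n\ln n}$ with probability at most $n^{-2}$. There are fewer than $n^2$ pairs of rows. So, for some choice, all inner products are at most $-w+2\sqrt{n\ln n}\leq-\lambda$.

The columns form groups of size $w$ or $w+1$. By \cite{CFWZ} and Lemma \ref{Lm7} with $r=0$, the matrix embeds in $S_n$. Hence $A_K(n,d)\geq h$.
\end{proof}

\section{Conclusion}\label{sec6}
We studied the largest permutation codes under the Kendall $\tau$-metric whose distance exceeds half the diameter $N$. Such codes attain the binary Plotkin bound exactly when the excess $2d-N$ is at least a large constant times $n$ (Theorem \ref{Thm1}). By Theorem \ref{Thm2}, they attain it asymptotically for $2d-N\geq n$. For fixed $\varepsilon>0$ and large $n$, they fall short of it by a constant factor if $0<2d-N\leq(1/3-\varepsilon)n$. We have not found the constant between $1/3$ and $1$ at which asymptotic equality begins. Our method also gives no information at small distances, and in particular it does not decide whether perfect single-error-correcting codes exist.

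\end{document}
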